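# The Average Inference Dimension of Linear Classifiers: Dimension-Free Rates, Sidon Sets, and Roth's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Hopkins, Kane, and Lovett based their reliable learners for linear separators on the *average inference dimension* $g(n)$, the probability that no point in a random sample of size $n$ can be inferred from queries on the others. For comparison queries in $\mathbb R^d$ they proved $g(n)\le 2^{-\Omega(n^2/(d\log d))}$. We ask what determines this exponent. For log-concave distributions the dimension plays no part: $g(n)=2^{-\Theta(n^2)}$, with absolute constants, whenever $d\ge3$ and $n\ge Cd\log d$. The same method shows that $N$ Gaussian points have inference dimension $\Theta(d+\log N)$.

For richer queries the exponent is set by additive combinatorics. Comparing products of $r$ values gives $2^{-\tilde\Theta(n^{r+1})}$. For one 3-local query, finding the exponent is equivalent, up to a logarithm, to finding the densest sets without three-term progressions. Finally, for every $t\ge3$, no finite set of semialgebraic $t$-local queries attains the rate $2^{-n^t}$ that Hopkins, Kane, and Lovett proposed.

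## 1 Introduction

A learner that may never err can only output labels that are forced by the answers it has received. Kane, Lovett, Moran, and Zhang (KLMZ) [10] measured this ability by the *inference dimension*, the size at which every set contains a point whose label is forced by queries on the rest. For linear separators with comparison queries, it is already infinite in $\mathbb R^3$. Hopkins, Kane, and Lovett (HKL) [6] showed that the sets responsible are very unlikely under reasonable distributions. From this they derived efficient Reliable and Probably Useful (RPU) learners and shallow decision trees for point location.

Their estimate is one-sided and concerns one type of query, so it does not reveal what the probability of failure depends on. *Which features of a learning problem set the exponent of its average inference dimension?* The obvious candidates are the dimension of the space and the number of points in a query. We show that the first is irrelevant for comparisons on log-concave data, and that the second helps only through the arithmetic of the query. A sample resists inference by spreading over many scales. A query forbids certain additive relations among those scales, and the exponent records how much room is needed to avoid them.

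### 1.1 Background and Related Work

#### 1.1.1 Average Inference Dimension

With labels alone, points of one sign resist inference when they are in convex position. For uniform samples from a convex body this has probability $2^{-\Theta_d(n\log n)}$ [2]. With comparisons, the best bound we know of is $2^{-\Omega(n^2/(d\log d))}$ for $n=\Omega(d\log^2d)$ [6, Theorem 4.10], which was later used for noise-tolerant learning [7]. It gives inference dimension $O(d\log d\log N)$ for $N$ random points.

#### 1.1.2 Local Queries

KLMZ call a query *$t$-local* if its answer is determined by the values of the hidden function at $t$ points. Seeing the exponent rise from about $n$ to about $n^2$ between $t=1$ and $t=2$, HKL asked whether simple $t$-local queries could reach $n^t$, up to logarithms [6, Section 6.1]. Their candidate for $t=3$ asks which of two points is closer to a third.

#### 1.1.3 The Point Location Problem

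Given $N$ vectors in $\mathbb R^d$, the task is to find the signs of their inner products with a hidden vector. Depth $\tilde O(d\log N)$ is possible with arbitrary linear queries [8]. With labels and comparisons on random vectors, HKL obtain expected depth $O(d\log d\,\log(d\log N)\log^2N)$.

#### 1.1.4 Solution-Free Sets

A set of integers is a *$B_r$ set* if distinct $r$-element multisets have distinct sums. The $B_2$ sets are the Sidon sets. Bose and Chowla [4] construct $B_r$ sets of size $n$ in $[O_r(n^r)]$. Let $\nu(n)$ be the least $L$ such that $[L]$ contains $n$ integers with no three-term arithmetic progression. By Kelley and Meka [11] and Behrend [3],
$$n\,e^{\Omega((\log n)^{1/12})}\le \nu(n)\le n\,e^{O(\sqrt{\log n})}.$$

### 1.2 Our Results

#### 1.2.1 Notation

Let $H_d$ be the set of functions $h=\langle v,\cdot\rangle+b$ with $\|v\|=1$. Logarithms are to base 2.

A *$t$-local query set* $Q$ is a finite list of real polynomials in at most $t$ variables. For $P\in Q$ and sample points $x_1,\dots,x_t$, not necessarily distinct, the oracle returns $\operatorname{sign}P(h(x_1),\dots,h(x_t))\in\{-,0,+\}$. We always include labels ($y_1$) and comparisons ($y_1-y_2$). Any semialgebraic question about $t$ values is decided by finitely many such signs, and this is our reading of "simple".

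A set $S$ is *opaque* under $h$ if every $x\in S$ has a *witness*: a function in $H_d$ that answers all queries on $S\setminus\{x\}$ as $h$ does, but labels $x$ differently. The average inference dimension of a distribution $D$ is
$$g_Q(n)=\sup_{h\in H_d}\Pr_{S\sim D^n}[S\text{ is opaque under }h].$$
The inference dimension of a finite set is the least $k$ such that no $k$-subset is opaque under any $h$.

We name two kinds of query set.

- $Q_r$ compares products. It contains $y_1\cdots y_s-y_{s+1}\cdots y_{2s}$ for $1\le s\le r$. Thus $Q_1$ is labels and comparisons, and $Q_2$ also compares ratios.
- $Q_{\rm AP}$ contains $2y_1y_3-y_2^2$ and $2y_2^2-y_1y_3$. It asks whether one value is within a factor $\sqrt2$ of the geometric mean of two others.

#### 1.2.2 Comparison Queries

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that for every $d\ge3$, every log-concave distribution $D$ on $\mathbb R^d$, and every $n\ge Cd\log d$,*
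$$2^{-Cn^2}\le g_{Q_1}(n)\le\Pr_{S\sim D^n}[S\text{ is opaque under some }h]\le 2^{-cn^2}.$$
*If $D$ is Gaussian or uniform on a ball, $n\ge Cd$ suffices. The same bounds hold for every query set $Q$ of linear forms, with the constant in the lower bound depending only on $Q$.*

Some threshold is needed, since $g_{Q_1}(d)=1$. The last sentence covers HKL's candidate, because the signs of $y_3-y_2$ and $2y_1-y_2-y_3$ decide whether $|y_1-y_2|\le|y_1-y_3|$. That query therefore improves the exponent by at most a constant factor.

Removing $d$ from the exponent turns the product $d\log d\cdot\log N$ into a sum.

**Corollary 1.2.** *Draw $N\ge d$ points from a log-concave distribution on $\mathbb R^d$, $d\ge3$. With probability $1-O(1/N)$ their inference dimension under comparisons is $\Omega(d+\log N)$ and $O(d\log d+\log N)$. For a Gaussian or a ball it is $\Theta(d+\log N)$. Point location for these vectors has a comparison decision tree of expected depth $O((d\log d+\log N)\log N)$.*

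#### 1.2.3 Local Queries

In the next three theorems $d\ge3$ is fixed, $D$ is isotropic log-concave, and $n$ is large. Constants may depend on $d$ and the query set. First, the exponent can be a polynomial of any degree.

**Theorem 1.3.** *For every $r\ge1$,*
$$2^{-O(n^{r+1}\log n)}\le g_{Q_r}(n)\le 2^{-\Omega(n^{r+1})}.$$

HKL show that $g(n)\le2^{-\Omega(n^{1+\alpha})}$ yields an RPU learner with expected sample complexity $O(\log^{1/\alpha}(1/\varepsilon)/\varepsilon)$ [6, Corollary 4.8]. Product comparisons thus reduce their factor $\log(1/\varepsilon)$ to its $r$-th root.

Second, the exponent need not be within polylogarithmic factors of any power of $n$.

**Theorem 1.4.** *The geometric-mean query satisfies*
$$2^{-O(n\,\nu(n)\log n)}\le g_{Q_{\rm AP}}(n)\le 2^{-\Omega(n\,\nu(n))}.$$

The upper bounds in Theorems 1.3 and 1.4 need only HKL's concentration and anti-concentration assumptions. Third, the proposed exponent $n^t$ is out of reach.

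**Theorem 1.5.** *For every $t\ge3$ and every $t$-local query set $Q$,*
$$g_Q(n)\ge 2^{-n^{t-1}\exp(O(\sqrt{\log n}))}.$$

Table 1 collects these results. A third point in a query gains more than any power of $\log n$, but less than any power of $n$. A fourth gains a factor $n^{1+o(1)}$.

**Table 1.** The exponent $\log(1/g(n))$.

| Queries | Exponent |
|---|---|
| Comparisons, or any linear forms | $\Theta(n^2)$, independent of $d$ |
| Geometric mean | $n\,\nu(n)$, up to a factor $\log n$ |
| Products of $r$ values | $n^{r+1}$, up to a factor $\log n$ |
| Best 3-local | $n^{2+o(1)}$ |
| Best 4-local | $n^{3+o(1)}$ |

### 1.3 Our Techniques

#### 1.3.1 Lower Bounds: Boxes and Scales

KLMZ give point sets in $\mathbb R^3$ on which comparisons are useless. We use a configuration of this kind, thickened into boxes whose distances from the hyperplane we may choose freely. Passing from $h$ to a witness changes each value by a factor of at most $O(n^2)$. A polynomial cannot detect this if one of its monomials dominates. Very rapid growth ensures domination, as in semialgebraic Ramsey theory [5], but is too improbable. We achieve it more cheaply by indexing the scales with a solution-free set.

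#### 1.3.2 Upper Bounds: Growth of Volume

HKL show that an opaque sample crowds into a thin strip. We track volume instead, which charges for all directions at once. Each new point of a sorted opaque set doubles the volume of the zonotope generated by consecutive differences. This is a step-by-step form of the pigeonhole argument on subset sums in [9, 10]. The factor 2 does not depend on $d$, and a change of measure to Gaussian matrices converts it into a probability.

For $Q_r$, we sort all $r$-fold products and show that a determinant doubles after every bounded number of them. This forces $\Omega(n^r)$ scales. For $Q_{\rm AP}$, a packing argument shows that the occupied scales contain few progressions.

## 2 Background: Opaque Sets and Distributions

Subsets of opaque sets are opaque, and adding queries can only decrease $g_Q$. If every polynomial in $Q$ is homogeneous, opacity is preserved by invertible affine maps and by replacing $h$ with $-h$.

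**Fact 2.1** (Lovász and Vempala [12]). *Every log-concave density is an affine image of an isotropic one. If $D$ is isotropic log-concave on $\mathbb R^d$, then:*

1. *Its density is at most $(256\sqrt d)^d$, and at most $1$ when $d=1$.*
2. *$\Pr[\|x\|>a\sqrt d]\le e^{1-a}$ for all $a>0$.*
3. *Its marginals are isotropic log-concave.*
4. *When $d=3$, its density is at least an absolute constant on the ball of radius $1/9$ about the origin.*

Call $D$ *regular* if, for some $c_0$ and all $R,\gamma>0$ and $h\in H_d$,
$$\Pr[\|x\|>R]\le c_0/R,\qquad \Pr[|h(x)|\le\gamma]\le c_0\gamma .$$
Up to an affine map, these are HKL's assumptions. Isotropic log-concave distributions are regular by Fact 2.1.

## 3 Average Inference Dimension with Comparison Queries

### 3.1 Lower Bounds

All our lower bounds use the following boxes.

**Lemma 3.1.** *Let $D$ be isotropic log-concave on $\mathbb R^d$, $d\ge3$, and let $h$ be the first coordinate. There are $h_1,\dots,h_n\in H_d$, and sets $B_i(T)$ for $i\in[n]$ and $0<T\le1/40$, such that $D(B_i(T))\ge cT^3n^{-4}$ for an absolute $c>0$. Every $x\in B_i(T)$ satisfies*
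$$T\le h(x)\le2T,\qquad h_i(x)<0,\qquad \frac{(i-j)^2}{6n^2}\le\frac{h_j(x)}{h(x)}\le\frac{(i-j)^2}{n^2}\quad(j\ne i).$$

*Proof.* Let $B_i(T)$ consist of the points whose first three coordinates are $(\tau,\tau u,\tau w)$, where
$$T\le\tau\le2T,\qquad |u-i/n|\le\frac1{100n^2},\qquad |w-i^2/n^2|\le\frac1{100n^2}.$$
Its projection to $\mathbb R^3$ lies in the ball of radius $1/9$ and has volume at least $T^3/(2500n^4)$. Fact 2.1 gives the bound on its mass.

Let $f_j$ be the linear function with coefficients $\big((j^2-\tfrac12)/n^2,\,-2j/n,\,1,\,0,\dots,0\big)$. On $B_i(T)$,
$$\frac{f_j(x)}{\tau}=\frac{(i-j)^2-\frac12+\eta}{n^2},\qquad|\eta|\le0.03.$$
The coefficient vector has norm between $1$ and $\sqrt6$. Normalizing it gives $h_j$, since $0.47/\sqrt6>1/6$. ∎

**Proposition 3.2** (Restatement of Theorem 1.1, lower bound). *If $D$ is log-concave, $d\ge3$, and $Q$ consists of linear forms, then $g_Q(n)\ge2^{-O_Q(n^2)}$.*

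*Proof.* We may assume that $D$ is isotropic. For a large constant $\Lambda=\Lambda(Q)$, take $x_i\in B_i(\Lambda^{i-n-1})$ for each $i$. If $i<i'$ both differ from $j$, then $|i-j|\le2^{i'-i}|i'-j|$. Hence
$$\frac{h_j(x_{i'})}{h_j(x_i)}\ge\frac{\Lambda^{i'-i}}{12\cdot4^{i'-i}}\ge(\Lambda/48)^{i'-i},$$
and the same bound holds for $h$.

Consider a query that avoids $x_j$, and collect the terms of repeated points. Either the form vanishes identically, or under both $h$ and $h_j$ it has the sign of its nonzero coefficient of highest index. So $h_j$ is a witness for $x_j$. The sample falls in these boxes with probability at least $(c\Lambda^{-3n}n^{-4})^n$. ∎

### 3.2 Upper Bounds

Call a sequence $x_1,\dots,x_m$ *escaping* if for each $j\ge2$ there is an affine $f$ with
$$f(x_j)<f(x_1)\le f(x_2)\le\dots\le f(x_{j-1}).$$
An opaque set with a common nonzero label, sorted by $|h|$, is escaping: take $f$ to be the witness of $x_j$ or its negative. Put
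$$v_i=x_{i+1}-x_i,\qquad Z_i=[0,1]v_1+\dots+[0,1]v_i.$$

**Lemma 3.3.** *For an escaping sequence, $\operatorname{vol}(Z_i)\ge2\operatorname{vol}(Z_{i-1})$.*

*Proof.* Take the function $f$ for $j=i+1$, and let $a=f(x_i)-f(x_1)$. The linear part of $f$ maps $Z_{i-1}$ into $[0,a]$, and maps $v_i$ to a number less than $-a$. So $Z_{i-1}$ and $Z_{i-1}+v_i$ are disjoint subsets of $Z_i$. ∎

**Lemma 3.4.** *Let $x_1,\dots,x_{2s+1}$ be independent, with densities at most $(\kappa\sqrt d/\rho)^d$. Suppose $\kappa\ge2$ and $s\ge Cd\log\kappa$ for a large absolute $C$. The probability that the sequence is escaping and all its points have norm at most $\rho$ is at most $2^{-s^2/6}$.*

*Proof.* Rescale so that $\rho=\sqrt d/2$. The densities are now at most $(2\kappa)^d$, so the $d\times s$ matrix $V=(v_1,\dots,v_s)$ has density at most $(2\kappa)^{ds}$.

On the event in question, all $\|v_i\|\le\sqrt d$. The volume of a zonotope is the sum of $|\det|$ over the $d$-subsets of its generators. The Cauchy–Binet formula, Lemma 3.3, and Hadamard's inequality give
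$$\det(VV^{\top})^{1/2}\le\operatorname{vol}(Z_s)\le2^{-s}\operatorname{vol}(Z_{2s})\le2^{-s}\binom{2s}{d}d^{d/2}\le2^{-s/2}d^{d/2}.$$
The last step uses $s\ge Cd$. So $V$ lies in the set $\mathcal E$ of matrices that have columns of norm at most $\sqrt d$ and satisfy $\det(VV^\top)\le2^{-s}d^d$.

To bound the volume of $\mathcal E$, let $G$ be a standard Gaussian $d\times s$ matrix. Then $\det(GG^\top)$ is distributed as a product of independent variables $\chi^2_a$ with $s-d<a\le s$. For $q=\lfloor s/4\rfloor$,
$$\mathbb E(\chi_a^2)^{-q}=\prod_{l=1}^q(a-2l)^{-1}\le d^{-q}.$$
Markov's inequality gives $\Pr[G\in\mathcal E]\le2^{-sq}\le2^{-s^2/5}$. The density of $G$ is at least $(2\pi e)^{-ds/2}$ on $\mathcal E$. Therefore
$$\Pr[V\in\mathcal E]\le\big(2\kappa\sqrt{2\pi e}\big)^{ds}\,2^{-s^2/5}\le2^{-s^2/6}.\qquad∎$$

**Theorem 3.5** (Restatement of Theorem 1.1, upper bound). *For log-concave $D$ and $n\ge Cd\log d$, a sample of size $n$ is opaque under some $h$ with probability at most $2^{-cn^2}$. For a Gaussian or a ball, $n\ge Cd$ suffices.*

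*Proof.* Assume that $D$ is isotropic. Set $\rho=(n+1)\sqrt d$, $\kappa=256\rho$, and $s=\lfloor n/11\rfloor$. By Fact 2.1 the hypotheses of Lemma 3.4 hold, and each point has norm above $\rho$ with probability at most $e^{-n}$. So with probability at least $1-2^ne^{-n^2/2}$, half the points or more have norm at most $\rho$.

Almost surely no hyperplane contains more than $d$ sample points. Thus, for every $h$, at least $(n/2-d)/2\ge2s+1$ of the short points share a nonzero label. If the sample is opaque under $h$, some ordering of $2s+1$ of them is escaping. A union bound over ordered tuples gives total probability at most
$$2^ne^{-n^2/2}+n^{2s+1}2^{-s^2/6}\le2^{-cn^2}.$$

For the standard Gaussian, take $\rho=\sqrt d+\sqrt{2n}$, which has the same tail bound, and $\kappa=\rho/\sqrt d$. For the unit ball, take $\rho=1$ and $\kappa=2$. In both cases Lemma 3.4 applies once $n/d$ exceeds an absolute constant. ∎

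*Proof of Corollary 1.2.* Take $k=C'(d\log d+\log N)$, or $k=C'(d+\log N)$ for a Gaussian or a ball. By Theorem 3.5, an opaque $k$-subset exists with probability at most $N^k2^{-ck^2}\le1/N$.

For the lower bound, $d$ points in general position are opaque, because affine functions take arbitrary values on them. Also, for $n=\lfloor c'\log N\rfloor$, each box in Proposition 3.2 has mass at least $N^{-1/2}$. The sample meets all $n$ boxes with probability at least $1-ne^{-\sqrt N}$.

Finally, $N$ vectors of inference dimension $k$ admit a comparison decision tree of depth $O((k+d\log(dk))\log N)$ [9, Theorem 1.8]. That theorem concerns homogeneous functions, for which inference is only easier. The zero function is identified by $d$ zero labels. Since $d\log k\le d\log d+k$, the depth is as claimed. On the exceptional event we query all $N$ labels, which adds at most $1$ to the expectation. ∎

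## 4 Average Inference Dimension with Local Queries

### 4.1 Lower Bounds

Let $P$ be obtained from a member of $Q$ by identifying some variables, possibly none. If we assign integers $a_i$ to the variables of $P$, the monomial $y^\alpha$ receives the *weight* $\langle\alpha,a\rangle$. A set $A$ *separates* $Q$ if, for every such $P$ and every assignment of distinct elements of $A$, the monomials of $P$ receive distinct weights.

**Proposition 4.1.** *Let $D$ be isotropic log-concave, $d\ge3$, and $n\ge2$. If $A=\{a_1,\dots,a_n\}\subseteq[L]$ separates $Q$, then $g_Q(n)\ge2^{-O_Q(nL\log n)}$.*

*Proof.* Let $k$ bound the degrees in $Q$. Let $\Lambda=C_Q(12n^2)^k$ with $C_Q$ large, and take $x_i\in B_i(\Lambda^{-a_i})$.

Under $h$, and under $h_j$ for $j\ne i$, the value at $x_i$ is $\Lambda^{-a_i}$ times a factor in $[1/(6n^2),2]$. So in a query avoiding $x_j$, a monomial of weight $w$ evaluates to $\Lambda^{-w}$ times a factor in $[(6n^2)^{-k},2^k]$. Unless the polynomial vanishes identically, its term of least weight exceeds all the others combined in absolute value. Thus $h$ and $h_j$ give the same answer, and the sample is opaque. This event has probability at least $(c\Lambda^{-3L}n^{-4})^n$. ∎

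A $B_r$ set separates $Q_r$, and a progression-free set separates $Q_{\rm AP}$. This proves the lower bounds in Theorems 1.3 and 1.4.

For general $Q$ we must avoid many equations at once. Call $A$ *$(t,k)$-free* if there is no relation $\sum c_ia_i=0$ among at most $t$ distinct elements, with integers $0<|c_i|\le k$ summing to zero.

The next lemma combines Behrend's spheres with the moment curve, following Ruzsa's treatment of a single four-variable equation [13]. The Jacobian step appears in Yekhanin and Dumer [15], and Yekhanin [14] has recently built codes from real lifts of moment configurations. We claim no novelty for the lemma, and prove it in the integer form we need.

**Lemma 4.2.** *For fixed $t\ge3$ and $k$, there is a $(t,k)$-free set of size $n$ in $[L]$ with $L\le n^{t-2}e^{O(\sqrt{\log n})}$.*

*Proof.* **Step 1: a prime at which all solutions are real.** For each admissible $(c_1,\dots,c_t)$, consider the system
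$$\xi_1=0,\qquad\xi_2=1,\qquad\sum_ic_i\xi_i^e=0\quad(1\le e\le t-2).$$
Call a solution with distinct coordinates a *pattern*. The Jacobian in $\xi_3,\dots,\xi_t$ is
$$(t-2)!\,c_3\cdots c_t\prod_{3\le i<l}(\xi_l-\xi_i).$$
It is nonzero at every pattern, in characteristic $0$ or $p>\max(t,k)$. So there are finitely many complex patterns, and their coordinates generate a Galois number field $E\subset\mathbb C$. Let $K=E\cap\mathbb R$ and $m=[K:\mathbb Q]$.

By Chebotarev's theorem, for all large $X$ there is a prime $p\in[X,2X]$, unramified in $E$, lying below a prime $\mathfrak P$ whose Frobenius is complex conjugation. Inside the completion $E_{\mathfrak P}$ we then have $E\cap\mathbb Q_p=K$. By Hensel's lemma, each pattern over $\mathbb F_p$ lifts to one over $\mathbb Z_p$. The lift has coordinates in $E$, hence in $K$. So every pattern over $\mathbb F_p$ is the reduction of a real one. Write $\pi:\mathcal O_K\to\mathbb F_p$ for the reduction map.

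**Step 2: a sphere.** Fix an integral basis of $\mathcal O_K$. A *digit* is an element with all coordinates in $[0,b)$. On strings $u=(u_0,\dots,u_{\ell-1})$ of digits, $\sum u_i^2$ takes at most $(C\ell b^2)^m$ values. So some set $U$ of at least $(b^{\ell-2}/(C\ell))^m$ strings lies on one sphere in $\mathbb R^\ell$. Encode $u$ as $[u]=\sum u_i(C_1b)^i$, and take $X=(C_2(C_1b)^\ell)^m$.

Let $\gamma,\gamma',\gamma''$ range over a fixed finite subset of $\mathcal O_K$. For large enough $C_1,C_2$,
$$\pi\big(\gamma[u]+\gamma'[u']+\gamma''[u'']\big)=0\ \Longrightarrow\ \gamma u+\gamma'u'+\gamma''u''=0.\tag{1}$$
Indeed, the norm of the argument of $\pi$ is divisible by $p$ and smaller than $p$ in absolute value. So the argument is zero, and there are no carries in base $C_1b$. We let the finite set contain $0,\pm1$, and also $q(\xi_3-1),-q\xi_3,q$ for each real pattern, where $q$ is a common denominator. By (1), the set $Y=\{\pi([u]):u\in U\}$ has $|U|$ elements.

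Suppose that at most $t$ distinct $y_i\in Y$ satisfy $\sum c_iy_i^e=0$ for $0\le e\le t-2$, with admissible $c_i$. The Vandermonde determinant shows that there are exactly $t$ of them. Then $\big((y_i-y_1)/(y_2-y_1)\big)_i$ is a pattern, and so is the reduction of a real pattern $\xi$. By (1), the strings of $y_1,y_2,y_3$ satisfy $u''=(1-\xi_3)u+\xi_3u'$. These are three distinct collinear points on a sphere, which is impossible.

**Step 3: back to the integers.** Let
$$A=\Big\{1+\sum_{e=1}^{t-2}(y^e\bmod p)\,(tkp)^{e-1}:y\in Y\Big\}\subseteq[(tkp)^{t-2}].$$
A forbidden relation in $A$ would hold digit by digit, contrary to Step 2. Take $\ell=\lceil\sqrt{\log n}\rceil+2$ and the least $b$ with $(b^{\ell-2}/(C\ell))^m\ge n$. Then $|A|\ge n$ and $p\le ne^{O(\sqrt{\log n})}$. ∎

**Theorem 4.3** (Restatement of Theorem 1.5). *For $t\ge3$, every $t$-local query set satisfies $g_Q(n)\ge2^{-n^{t-1}\exp(O(\sqrt{\log n}))}$.*

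*Proof.* Let $k$ bound the degrees in $Q$, and translate the set of Lemma 4.2 by $2tkL$. Two monomials of equal weight would give a nontrivial relation $\sum c_ia_i=0$ with $|c_i|\le k$. Freeness excludes this when $\sum c_i=0$, and the translation excludes it otherwise. So the set separates $Q$, and Proposition 4.1 applies. ∎

### 4.2 Upper Bounds

We now show that for $Q_r$ and $Q_{\rm AP}$ every opaque set needs about as many scales as these constructions use.

**Lemma 4.4.** *Let $\{x_1,\dots,x_{2m}\}$ be opaque for $Q_r$ under $h$, with $0<h(x_1)\le\dots\le h(x_{2m})$. Let $R\ge1$. Suppose that all $\|x_i\|\le R$, and that $\max_{i\le m}|f(x_i)|\ge1/R$ for every $f\in H_d$. Then $\binom mr=O_{d,r}(\log 2R)$.*

*Proof.* **Step 1: lifting.** Identify $f=\langle v,\cdot\rangle+b\in H_d$ with the vector $(v,b)$. Since $|b|\le R+\max_{i\le m}|f(x_i)|$, we have $\|f\|\le3R^2\max_{i\le m}|f(x_i)|$. For $j>m$, the witness $h_j$ of $x_j$ is positive and nondecreasing on the other points. Hence
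$$h_j(x_i)\ge\|h_j\|/(3R^2)\qquad(i>m,\ i\ne j).\tag{2}$$

Let $\Delta=(d+1)^r$. For each $r$-subset $p$ of $\{m+1,\dots,2m\}$, put $w_p=\bigotimes_{i\in p}(x_i,1)\in\mathbb R^\Delta$. The linear functional $F_j=h_j^{\otimes r}$ satisfies $F_j(w_p)=\prod_{i\in p}h_j(x_i)$.

Form a list that starts with $\lambda e_1,\dots,\lambda e_\Delta$, where $\lambda=(3R^2)^{-r}$, and continues with the $w_p$ in nondecreasing order of $\prod_{i\in p}h(x_i)$. It has two properties.

- **(a)** On the $w_p$ with $j\notin p$, the functional $F_j$ is positive and nondecreasing along the list. By (2), these values are at least every $|F_j(\lambda e_i)|$.
- **(b)** On the $w_p$ with $j\in p$, we have $F_j\le0$, and $|F_j|$ is nondecreasing along the list. This holds because $h_j$ preserves the order of the $(r-1)$-fold products that avoid $x_j$.

For a prefix of the list, let $\Phi$ be the largest $|\det|$ of $\Delta$ of its vectors. It starts at $\lambda^\Delta$ and never exceeds $(2R)^{r\Delta}$. Put $M=4\Delta^2+1$ and $W=\binom{rM}r+1$, and cut the $w_p$ into consecutive blocks of length $W$. We will show that $\Phi$ at least doubles across each full block. This gives $\lfloor\binom mr/W\rfloor\le r\Delta\log(6R^3)$, proving the lemma.

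**Step 2: private points.** Suppose that $\Phi$ fails to double across some block. Take a basis that attains $\Phi$ before the block (a barycentric spanner, in the language of [1]). By Cramer's rule, each vector in the block is a combination of this basis with coefficients in $[-2,2]$.

The $W$ subsets in the block cover more than $rM$ indices. A minimal subfamily with the same union therefore has more than $M$ members, and each member contains an index that belongs to no other. Choose members $p_0,\dots,p_M$ in list order, with private indices $j_l\in p_l$.

**Step 3: rank.** Fix $1\le l\le M$, write $F=F_{j_l}$, and let
$$\mu_l=F(w_{p_{l-1}})-F(w_{p_l})=F(w_{p_{l-1}})+|F(w_{p_l})|>0.$$
By (a) and (b), $|F|\le\mu_l$ on every vector before the block. Hence $|F|\le2\Delta\mu_l$ on the block.

The sequence $F(w_{p_0}),\dots,F(w_{p_M})$ starts positive and ends at most at $2\Delta\mu_l$. It decreases only at step $l$, where it drops by $\mu_l$. Its total variation is thus at most $(2\Delta+2)\mu_l\le4\Delta\mu_l$.

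Consequently, the $M\times M$ matrix
$$G_{lk}=F_{j_l}(w_{p_{k-1}}-w_{p_k})/\mu_l$$
has unit diagonal, absolute row sums at most $4\Delta$, and rank at most $\Delta$. It has at most $\Delta$ nonzero eigenvalues, each of modulus at most $4\Delta$. So $M=\operatorname{tr}G\le4\Delta^2$, a contradiction. ∎

**Theorem 4.5** (Restatement of Theorem 1.3, upper bound). *For every regular $D$, $g_{Q_r}(n)\le2^{-\Omega(n^{r+1})}$.*

*Proof.* Let $m=\lfloor n/8\rfloor$ and $R=2^{cn^r}$, with $c=c(d,r)$ small enough that the conclusion of Lemma 4.4 fails. Consider two events.

1. At least $n/2$ sample points have norm above $R$. This has probability at most $2^n(c_0/R)^{n/2}$.
2. Some $f\in H_d$ has $|f|<1/R$ at $m$ sample points of norm at most $R$.

We bound the second with a net, as HKL do. Such an $f$ has $|b|\le R+1$. Round $v$ to within $R^{-2}$ on the sphere and $b$ to within $1/R$. This leaves at most $(CR^2)^{d+1}$ functions, one of which has absolute value at most $3/R$ at those $m$ points. The probability is therefore at most $(CR^2)^{d+1}2^n(3c_0/R)^m$.

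Both bounds are $R^{-\Omega(n)}$. Outside these events, almost surely $2m$ points of norm at most $R$ share a nonzero label, which we may take to be positive. By Lemma 4.4 they are not opaque, so neither is the sample. ∎

We turn to the geometric-mean query.

**Lemma 4.6.** *Let $S$ be a set of $m$ points, opaque for $Q_{\rm AP}$ under $h$, whose values lie in $[a,2^La]$ for some $a>0$. Then $2L+2\ge\nu(\lceil c_dm\rceil)$, where $c_d>0$ depends only on $d$.*

*Proof.* Give $x$ the *level* $\ell(x)=\lfloor2\log h(x)\rfloor$. For distinct points $x,y,z$, say that $\{x,z\}$ *straddles* $y$ if $\ell(x)+\ell(z)=2\ell(y)$. In that case $h(x)h(z)/h(y)^2\in(1/2,2)$, and the same holds for the witness of any fourth point.

We claim that at most $M=9^{(d+1)^2+1}$ disjoint pairs straddle one point $y$. Let $\{x_k,z_k\}$ be such pairs, let $h_l$ be the witness of $x_l$, and put
$$V_l=\big(h_l(x_k)h_l(z_k)/h_l(y)^2\big)_k.$$
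The $l$-th coordinate of $V_l$ is at most $0$, and the others lie in $[1/2,2]$. These vectors and the all-ones vector span a space of dimension at most $(d+1)^2+1$.

Move each $V_l$ toward the all-ones vector until its $l$-th coordinate is $0$. In the supremum norm, the resulting vectors have length at most $2$ and pairwise distances at least $1/2$. The open balls of radius $1/4$ around them are disjoint and lie in a ball of radius $9/4$. Comparing volumes within the span proves the claim.

It follows that each level holds at most $2M+2$ points, so the set $A$ of occupied levels has size at least $m/(2M+2)$. Also, each element of $A$ is the midpoint of at most $M$ progressions in $A$. Keep each element independently with probability $q=(2M)^{-1/2}$, and delete one element from each surviving progression. In expectation at least $q|A|-q^3M|A|=q|A|/2$ elements remain. They form a progression-free set within at most $2L+2$ consecutive integers. ∎

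**Theorem 4.7** (Restatement of Theorem 1.4, upper bound). *For every regular $D$, $g_{Q_{\rm AP}}(n)\le2^{-\Omega(n\nu(n))}$.*

*Proof.* Fix $h=\langle v,\cdot\rangle+b$ and let $\beta=1+|b|$. For $R\ge4$, call $x$ *typical* if $\beta/R^2\le|h(x)|\le\beta R$. The upper inequality fails only if $\|x\|>R$. If $\beta\le R$, the lower one fails with probability at most $c_0/R$. If $\beta>R$, it fails only if $\|x\|>R/2$. So a point is atypical with probability at most $3c_0/R$.

If $A\subseteq[L]$ is progression-free, so is $A\cup(A+2L)$. Hence $\nu(2n)\le3\nu(n)$, and $\nu(\lceil c_dn/4\rceil)=\Omega_d(\nu(n))$. We may therefore choose $\log R=\Omega_d(\nu(n))$ with
$$6\log R+2<\nu(\lceil c_dn/4\rceil).$$
By Lemma 4.6, applied to $h$ and $-h$, an opaque sample has fewer than $n/4$ typical points of each sign. More than half its points are then atypical. This has probability at most $2^n(3c_0/R)^{n/2}=2^{-\Omega(n\nu(n))}$. ∎

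## 5 Further Directions

### 5.1 Queries on Five or More Points

For $t\ge3$, Theorems 1.3 and 1.5 place the best $t$-local exponent between $n^{\lfloor t/2\rfloor+1}$ and $n^{t-1+o(1)}$. The powers agree for $t=3,4$, and we do not know the answer for $t\ge5$. By the proof of Theorem 4.3, the smaller power is correct if, for every $k$, $(t,k)$-free sets of size $n$ fit in intervals of length $n^{\lfloor t/2\rfloor+o(1)}$. Conversely, a query set that beats product comparisons by a power of $n$ would show that such sets do not exist for some $k$. Our lower bounds say nothing about queries that are not semialgebraic.

### 5.2 Logarithms and Dimension

Theorem 1.1 shows that the factor $\log n$ in Theorem 1.3 is unnecessary for $r=1$. We have not determined whether it is needed for $r\ge2$, or whether the exponent of $Q_r$ is also independent of $d$. It also remains open whether $N$ points from every log-concave distribution have inference dimension $O(d+\log N)$.
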